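\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eins}{\mathbbm{1}}

\title{Deterministic Identification over Bosonic Channels with Limited User Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much a user must store in order to recognize its coherent-state signature. All users operate the same receiver and differ only in a private register of $H$ random bits or qubits. For $k$ modes, fixed energy per mode, fixed thermal noise $N>0$ and errors at most $\delta$, we show that the optimal number of users is
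\[
\log M=k\log\frac{\min\{H,k\}}{\log(1/\delta)}+O(k),
\]
uniformly for $e^{-k}\le\delta\le1/16$ and $H\ge4\log_2(k/\delta)$. Classical bits and heterodyne detection achieve this, while the converse covers quantum registers and joint measurements. For classical registers of $k^y$ bits, the resulting capacity $\min\{y,1\}$ persists at $N=0$. For $N>0$, receivers that displace by the exact signature and then apply a common test reach only half of the $k\log k$ capacity.
\end{abstract}

\section{Introduction}

In the identification problem of Ahlswede and Dueck \cite{AD}, a receiver checks for one message of its choice instead of decoding. With a deterministic sender and continuous inputs, the message length typically has order $k\log k$ in the block length $k$. This was found for Gaussian channels in \cite{SPBD}, and was extended to general classical and quantum channels in \cite{CDBWdim,CDBWq}. For Gaussian noise, the rate--reliability tradeoff was studied in \cite{CDBWrr}. Galaxy codes \cite{galaxy} improved the achievable rate, and Colomer, Deppe, Boche, and Winter then determined the capacity by means of layered projective tests \cite{CDBWopt}. In these works the receiver has an exact description of the word it is testing.

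In communication complexity, by contrast, a referee tests equality from two short messages. Classical messages of $q$ and $H$ bits support inputs of length $O(qH)$, and this is tight for randomized senders \cite{Amb,BK}. Gavinsky, Regev, and de Wolf obtained $O(qH\log q)$ when the first message consists of $q$ qubits \cite{GRW}. Two quantum messages can do exponentially better \cite{BCWW}. Such fingerprinting protocols have been designed for coherent states \cite{AL} and analyzed under Gaussian noise \cite{LJB}.

Elmas and N\"otzel \cite{EN} cast bosonic identification as a multi-user problem, in which each user has a coherent-state signature and a test of its own. With about $k^k$ users, a user's name alone takes about $k\log k$ bits. This raises a question that, to our knowledge, has not been studied: if the users have identical hardware and can each store only $H$ bits or qubits, how many of them can be addressed? For signals of about $k$ qubits, the bounds from communication complexity are at best of order $kH$. They say nothing about $k\log k$ scaling once $H\ge\log k$.

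The answer rests on an exchange between memory and signal-to-noise ratio. With $H$ random bits a user can estimate an inner product to accuracy $H^{-1/2}$, and a suitable packing needs only a few such estimates. Conversely, a register of size $H$ cannot stay correlated with a fresh copy of the signal after more than $O(H)$ copies have been observed. The name of the user must then be largely determined by $O(H)$ copies, which carry only about $k\log H$ nats.

Our main result makes this precise. For fixed energy and noise $N>0$, errors $e^{-k}\le\delta\le1/16$ and $H\ge4\log_2(k/\delta)$,
\begin{align}\label{eq:law}
\log M=k\log\frac{\min\{H,k\}}{\log(1/\delta)}+O(k),
\end{align}
for classical and for quantum registers. Thus the capacity of \cite{CDBWopt} is reached by users who store only $k$ bits, and polylogarithmic memory already gives superlinear growth. A second converse covers classical registers at every $N\ge0$, with a remainder $O(k\log\log H)$. From \cite{EN} we use the model and the converse. Its achievability argument is discussed in Section~\ref{sec:disp}.

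\section{Model}

We follow the notation of \cite{EN,Hol}. The state $S_N^k(\alpha^k)$ is the $k$-mode thermal state with $N\ge0$ noise photons per mode, displaced by $\alpha^k\in\mathbb C^k$, and $D(\alpha^k)$ is the displacement operator. Logarithms are natural unless marked. The numbers $E>0$ and $N$ are fixed, and the constants in $O(\cdot)$ depend on nothing else. Throughout, $\ell:=\log(1/\delta)$.

The sender calls user $m'$ by transmitting its signature, and every user receives $S_N^k(\alpha_{m'}^k)$. User $m$ holds a register $B$ in a state $\sigma_m$ and feeds both systems into a device that is the same for all users.

\begin{definition}[Code]
A $(k,M,H,\lambda_1,\lambda_2)$ code consists of signatures $\alpha_1^k,\dots,\alpha_M^k$ with $\|\alpha_m^k\|^2\le kE$, states $\sigma_1,\dots,\sigma_M$ on a register $B$ of dimension at most $2^H$, and one test $0\le\Pi\le\eins$ on the $k$ modes and $B$, such that
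\begin{align}
1-\tr[(S_N^k(\alpha_m^k)\otimes\sigma_m)\Pi]&\le\lambda_1,\\
\tr[(S_N^k(\alpha_{m'}^k)\otimes\sigma_m)\Pi]&\le\lambda_2,\qquad m'\ne m.
\end{align}
The memory is \emph{classical} if all $\sigma_m$ are diagonal in one basis.
\end{definition}

\begin{remark}
A classical memory is a random string drawn when the user is enrolled. The errors are averaged over this string. The sender does not know it and remains deterministic. The common test may depend on the whole codebook and is not charged to $H$. If $2^H\ge M$, we recover the codes of \cite{EN}.
\end{remark}

Every code yields a code in the sense of \cite{EN}, with tests $\tr_B[(\eins\otimes\sigma_m)\Pi]$. If both errors are at most $\delta<1/4$, the packing converse \cite[Thm.~2]{EN} therefore gives, for every $H$,
\begin{equation}\label{eq:packing}
M\le\left(1+\frac{4\sqrt{kE}}{\sqrt{(2N+1)\log(1/(4\delta))}}\right)^{2k}.
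\end{equation}

For $y>0$, let $C_q(y)$ be the supremum of $\liminf_k\log M_k/(k\log k)$ over sequences of codes with $H=k^y$ and vanishing errors. Define $C_c(y)$ in the same way for classical memory.

\section{Result and Sketch of Proof}

\begin{theorem}[Achievability bound]\label{thm:ach}
Let $N\ge0$, $0<\delta\le1/16$ and $H\ge4\log_2(k/\delta)$. There is a $(k,M,H,\delta,\delta)$ code with classical memory and heterodyne detection such that
\begin{equation}
\log M\ge k\log\frac{\min\{H,k\}}{\ell}-O(k).
\end{equation}
\end{theorem}

The first converse allows quantum registers. We write $\mathsf d(p\|q)$ for the binary relative entropy.

\begin{theorem}[Converse bound under thermal noise]\label{thm:conv}
Let $N>0$ and $0<\eta<1-\lambda_1-\lambda_2$, and put $\kappa:=\mathsf d(1-\lambda_1\|\lambda_2+\eta)$. Every $(k,M,H,\lambda_1,\lambda_2)$ code satisfies
\begin{equation}
M\le\frac{e^k}{\eta}\left(1+\frac{EH}{N\kappa}\right)^k.
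\end{equation}
For $\lambda_1=\lambda_2=\eta=\delta\le1/16$ we have $\kappa\ge\ell/3$.
\end{theorem}

This bound degenerates as $N\to0$. The second converse does not depend on $N$.

\begin{theorem}[Converse bound for classical memory]\label{thm:pure}
Let $N\ge0$, $H\ge16$ and $\lambda_1+\lambda_2\le1/2$. Every $(k,M,H,\lambda_1,\lambda_2)$ code with classical memory satisfies
\begin{equation}
\log M\le k\log H+O(k\log\log H).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:cap}
For all $y>0$,
\begin{align}
C_c(y)&=\min\{y,1\}\quad\text{if }N\ge0,\\
C_q(y)&=\min\{y,1\}\quad\text{if }N>0.
\end{align}
\end{corollary}

Both converses compare the register with repeated copies of the signal, and they are proved in Section~\ref{sec:conv}. The proof of Theorem~\ref{thm:ach} has a probabilistic step, which we give now, and a geometric step, which follows in Section~\ref{sec:pack}.

Identify $\mathbb C^k$ with $\mathbb R^n$, where $n=2k$, and write $\alpha^k=\sqrt{kE}\,x$ with $\|x\|\le1$. After division by $\sqrt{kE}$, the heterodyne outcome is
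\begin{equation}
X=x+U,\qquad U\sim\mathcal N\!\left(0,\tfrac vnI_n\right),\quad v:=\tfrac{N+1}{E}.
\end{equation}
Put $K:=1+2\sqrt v$. As in \cite{galaxy,CDBWopt}, a user checks several projections of $X$. Here it stores only a sign sketch of each direction, a device familiar from \cite{KNR,Cha}. We need the following tailbounds, proved in Section~\ref{sec:tail}.

\begin{lemma}\label{lem:tail}
Let $z\in\mathbb R^n$ be a unit vector and $t>0$.
\begin{enumerate}
\item[(a)] $\mathbb P(\|U\|>2\sqrt v)\le e^{-k}$ and $\mathbb P(|\langle z,U\rangle|>t)\le2e^{-kt^2/v}$.
\item[(b)] Fix $X$ with $\|X\|\le K$, and let $G_1,\dots,G_h$ be independent standard Gaussian vectors. Then
\begin{equation}\label{eq:sketch}
Z:=\sqrt{\frac\pi2}\,\frac1h\sum_{i=1}^h\sgn(\langle G_i,z\rangle)\,\langle G_i,X\rangle
\end{equation}
satisfies $\mathbb P(|Z-\langle z,X\rangle|>t)\le2e^{-ht^2/(\pi K^2)}$.
\item[(c)] The average of $Q$ independent $[0,1]$-valued variables with means at most $\delta/4$ exceeds $\delta$ with probability at most $e^{-Q\delta/2}$.
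\end{enumerate}
\end{lemma}

Call a subset $\mathcal C$ of the unit ball \emph{$(L,\gamma)$-exposed} if each $x\in\mathcal C$ has unit vectors $z_1(x),\dots,z_L(x)$ with the following property. For every other $x'\in\mathcal C$, there is a $j\in[L]$ with
\begin{equation}\label{eq:exposed}
\langle z_j(x),x-x'\rangle\ge\gamma_j:=4^j\gamma.
\end{equation}
The margins grow geometrically, so the sketches can shrink geometrically. This keeps the cost of the sign bits nearly independent of $L$.

\begin{proposition}\label{prop:err}
Let $\delta\le1/16$ and $\ell\le k/8$, and let $h\le k$ be a positive integer. Suppose that $\mathcal C$ is $(L,\gamma)$-exposed, $|\mathcal C|=M$ and
\begin{equation}64\pi K^2\ell/h\le\gamma^2\le1.
\end{equation}
Then the signatures $\sqrt{kE}\,\mathcal C$ admit a heterodyne code with both errors at most $\delta$ and a classical memory of
\begin{equation}\label{eq:bits}
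h+L\log_2(8/\gamma)+\log_2Q
\end{equation}
bits, where $Q:=\lfloor4\delta^{-1}\log M\rfloor+1$.
\end{proposition}

\begin{IEEEproof}
Put $h_j:=\lceil2^{-j}h\rceil$. Assume first that a random seed is available for free, both at enrollment and to the device. It consists of $h_j$ independent standard Gaussian vectors $G_{j,i}$ for each $j\in[L]$.

For each $j$, user $x$ stores the $h_j$ signs of $\langle G_{j,i},z_j(x)\rangle$ and the multiple $\theta_j$ of $\gamma$ nearest to $\langle z_j(x),x\rangle$. There are at most $h+L$ signs, and each $\theta_j$ takes at most $4/\gamma$ values. This accounts for the first two terms of \eqref{eq:bits}. The device forms the estimate $Z_j$ of \eqref{eq:sketch} from the $j$th sketch and accepts if
\begin{equation}
Z_j\ge\theta_j-\gamma_j/2\qquad\text{for all }j\in[L].
\end{equation}

Suppose that $x'$ is sent. We apply Lemma~\ref{lem:tail}(a) with $t=\gamma_j/8$. Conditionally on any $U$ with $\|U\|\le2\sqrt v$, we also apply part (b) with the same $t$. Since $k\ge h$ and $v\le\pi K^2$, each of the two deviations at level $j$ has probability at most $2e^{-8^j\ell}$. Hence, except with probability
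\begin{equation}
e^{-k}+4\sum_{j\ge1}\delta^{8^j}\le9\delta^8\le\delta/4,
\end{equation}
we have $|Z_j-\langle z_j(x),x'\rangle|\le\gamma_j/4$ for all $j$. The rounding error of $\theta_j$ is at most $\gamma/2\le\gamma_j/8$. If $x'=x$, then $Z_j\ge\theta_j-3\gamma_j/8$ for all $j$, and the device accepts. If $x'\ne x$, then \eqref{eq:exposed} gives $Z_j\le\theta_j-5\gamma_j/8$ for some $j$, and it rejects.

We remove the free seed by Newman's argument \cite{New}. Draw $Q$ seeds independently. By Lemma~\ref{lem:tail}(c), the error for a given pair $(x,x')$, averaged over these seeds, exceeds $\delta$ with probability at most $e^{-Q\delta/2}<M^{-2}$. Some list of $Q$ seeds therefore works for all $M^2$ pairs. We build this list into the device. Each user picks a uniform index at enrollment and stores it together with the corresponding sketches.
\end{IEEEproof}

\section{Packing Bound via Spherical Shells}\label{sec:pack}

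We now show that an ordinary packing contains an exposed subset which is smaller by a factor of only $e^{O(k)}$ in the range we need. The construction thins the packing once at each scale. The thinning step is a variant of ball carving, as used in metric Ramsey theory \cite{MN}.

\begin{lemma}\label{lem:shell}
Let $n\ge2$, let $\mathcal P\subset\mathbb R^n$ be finite, and let $0<\rho\le R$ and $\rho'>0$. There are a subset $\mathcal P'\subseteq\mathcal P$ with
\begin{equation}
|\mathcal P'|\ge\frac{\rho^2}{2R^2}\left(1+\frac{\rho'}R\right)^{-n}|\mathcal P|
\end{equation}
and a center $u(x)$ for each $x\in\mathcal P'$, such that
\begin{equation}\label{eq:shell}
R^2-\rho^2/2\le\|x-u(x)\|^2\le R^2,
\end{equation}
and $u(x)=u(x')$ whenever $\|x-x'\|\le\rho'$.
\end{lemma}

\begin{IEEEproof}
Let $\mathbb S(u)$ be the shell around $u$ described by \eqref{eq:shell}, and let $\mathbb B(u)$ be the closed ball of radius $R+\rho'$ around $u$. The ratio of their volumes is
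\[
q=\frac{1-(1-\rho^2/(2R^2))^{n/2}}{(1+\rho'/R)^n}\ge\frac{\rho^2/(2R^2)}{(1+\rho'/R)^n}.
\]
Moreover,
\[
\int|\mathcal P\cap\mathbb S(u)|\,du=q\int|\mathcal P\cap\mathbb B(u)|\,du.
\]
If $\mathcal P$ is nonempty, some $u$ thus has $|\mathcal P\cap\mathbb S(u)|\ge q|\mathcal P\cap\mathbb B(u)|>0$. Put the points of $\mathcal P\cap\mathbb S(u)$ into $\mathcal P'$ with center $u$, delete all points of $\mathbb B(u)$ from $\mathcal P$, and repeat until $\mathcal P$ is empty. Each round keeps at least a fraction $q$ of the points it deletes. A point kept in a later round lies outside $\mathbb B(u)$, so its distance from $\mathbb S(u)$ exceeds $\rho'$.
\end{IEEEproof}

\begin{lemma}\label{lem:pack}
Let $0<\gamma\le1/256$ and $d:=256\gamma$, and let $L$ be the least integer with $8^Ld>2$. There is an $(L,\gamma)$-exposed set $\mathcal C$ with
\begin{equation}
(ed)^{-n}\,2^{-L(L+8)}\le|\mathcal C|\le(1+2/d)^n.
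\end{equation}
\end{lemma}

\begin{IEEEproof}
Start from a maximal $d$-separated subset of the unit ball. By comparison of volumes, its size lies between $d^{-n}$ and $(1+2/d)^n$. For $j=1,\dots,L$ in turn, apply Lemma~\ref{lem:shell} to the surviving points with
\[
\rho=8^{j-1}d,\qquad\rho'=8^jd,\qquad R=16^jd,
\]
and call the centers $u_j(x)$. Step $j$ keeps at least the fraction $2^{-2j-7}(1+2^{-j})^{-n}$. Since $\prod_j(1+2^{-j})\le e$, the final set $\mathcal C$ has the stated size.

Let $z_j(x)$ be the unit vector in the direction $x-u_j(x)$. For distinct $x,x'\in\mathcal C$, there is a $j\in[L]$ with $8^{j-1}d\le\|x-x'\|<8^jd$. At this level the two points have the same center $u$. By \eqref{eq:shell},
\begin{align*}
2\langle x-u,x-x'\rangle&=\|x-x'\|^2+\|x-u\|^2-\|x'-u\|^2\\
&\ge\rho^2/2.
\end{align*}
Therefore $\langle z_j(x),x-x'\rangle\ge\rho^2/(4R)=4^j\gamma$.
\end{IEEEproof}

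\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
Let $C_0$ be a sufficiently large constant, depending on $E$ and $N$. If $\min\{H,k\}<C_0\ell$, then $M=1$ proves the claim. Otherwise set
\[
h:=\lfloor\min\{H/4,k\}\rfloor,\qquad\gamma^2:=64\pi K^2\ell/h.
\]
The choice of $C_0$ ensures that $h\ge\min\{H,k\}/8$, $\ell\le k/8$ and $\gamma\le1/256$. Take $\mathcal C$ from Lemma~\ref{lem:pack}. Since $1/\gamma\le\sqrt h$, we have $L=O(\log h)$, and so
\begin{align*}
\log M&\ge k\log(1/\gamma^2)-O(k)-O(\log^2h)\\
&\ge k\log\frac{\min\{H,k\}}\ell-O(k).
\end{align*}

It remains to bound the memory \eqref{eq:bits} in Proposition~\ref{prop:err}. Its second term is $O(\log^2h)$, which is at most $h$ when $C_0$ is large. Also, $\log M\le2k\log(1+\sqrt k)\le2k^2$, so that $Q\le8k^2/\delta+1\le(k/\delta)^2$. The total is at most $2h+2\log_2(k/\delta)\le H$.
\end{IEEEproof}

\section{Converse Bounds via Repeated Copies}\label{sec:conv}

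\subsection{Thermal Noise and Quantum Memory}

Repeating one party's message is the idea behind the bound of Babai and Kimmel \cite{BK}. We combine it with the chain-rule argument used for de Finetti theorems \cite{BH}. The gain over the product bound comes from the fact that $t$ Gaussian copies of one signature carry only about $k\log t$ nats.

Let $N>0$ and let $m$ be uniform on $[M]$. Given $m$, let $B$ be in the state $\sigma_m$, and let $A_1,A_2,\dots$ be independent of $B$ and of each other, with law $P_m:=\mathcal{CN}(\alpha_m^k,NI_k)$. Write $A^t=(A_1,\dots,A_t)$. The next lemma does not use the dimension of $B$.

\begin{lemma}\label{lem:copy}
Let $\eta$ and $\kappa$ be as in Theorem~\ref{thm:conv}, and let $t\ge0$ be an integer. If $M\ge\eta^{-1}e^k(1+tE/N)^k$, then
\begin{equation}
I(A_{t+1};B\,|\,A^t)\ge\kappa.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\mu$ be the posterior distribution of $m$ given $A^t$. We first show that
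\begin{equation}\label{eq:guess}
\mathbb E\max_m\mu(m)\le\eta.
\end{equation}
This is clear for $t=0$. For $t\ge1$, the sample mean is a sufficient statistic with law $\mathcal{CN}(\alpha_m^k,sI_k)$, where $s=N/t$. By the Cauchy--Schwarz inequality and the energy constraint, every $a\in\mathbb C^k$ satisfies
\[
\frac{\|a\|^2}{s+E}\le\frac{\|a-\alpha_m^k\|^2}s+\frac{\|\alpha_m^k\|^2}E\le\frac{\|a-\alpha_m^k\|^2}s+k.
\]
Consequently,
\begin{align*}
\mathbb E\max_m\mu(m)&=\frac1M\int\max_m\frac{e^{-\|a-\alpha_m^k\|^2/s}}{(\pi s)^k}\,da\\
&\le\frac{e^k}M\left(1+\frac Es\right)^k\le\eta.
\end{align*}

Given $A^t$, the state of $A_{t+1}B$ and the product of its marginals are
\[
\sum_m\mu(m)P_m\otimes\sigma_m\quad\text{and}\quad\sum_{m,m'}\mu(m')\mu(m)P_{m'}\otimes\sigma_m.
\]
The conditional mutual information is their expected relative entropy. Consider the test that prepares the coherent state $|A_{t+1}\rangle$ and applies $\Pi$. Since $S_N^k(\alpha_m^k)=\int|a\rangle\langle a|\,P_m(da)$, it has the error probabilities of the code. On average over $A^t$, it accepts the first state with probability $p\ge1-\lambda_1$. By \eqref{eq:guess}, it accepts the second with probability
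\[
q\le\lambda_2+\mathbb E\sum_m\mu(m)^2\le\lambda_2+\eta.
\]
Data processing and joint convexity give $I(A_{t+1};B|A^t)\ge\mathsf d(p\|q)$. This is at least $\kappa$, because $q\le\lambda_2+\eta<1-\lambda_1\le p$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Suppose that the bound fails, and put $r:=\lfloor H/\kappa\rfloor$. Lemma~\ref{lem:copy} applies for $t=0,\dots,r$, so the chain rule gives
\[
I(A^{r+1};B)=\sum_{t=0}^rI(A_{t+1};B|A^t)\ge(r+1)\kappa>H.
\]
This contradicts $I(A^{r+1};B)\le I(m;B)\le H\log2$.

For the last assertion, $\delta\le1/16$ means $\log2\le\ell/4$. Hence
\[
\kappa\ge(1-\delta)\log\tfrac1{2\delta}-\log2\ge\left(\tfrac{15}{16}\cdot\tfrac34-\tfrac14\right)\ell\ge\ell/3.
\]
This proves the theorem.
\end{IEEEproof}

\subsection{Arbitrary Noise and Classical Memory}

For $N=0$ the signal cannot be prepared from a noisy classical sample, and the tests selected by different memory contents need not commute. We avoid measuring them together. Instead we split the set of users recursively, with one test at each node, and add up Holevo information. The recursion is modeled on the separating trees of Mendelson and Vershynin \cite{MV}, and the entropy count on Nayak's argument \cite{Nay}. The splits may be very unbalanced, and they have to be chosen so that almost no rate is lost.

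\begin{lemma}\label{lem:tree}
Let $\omega_1,\dots,\omega_M$ be states and let $\{T_b\}$ be a family of at most $2^H$ tests. Put $f_m(b):=\tr[\omega_mT_b]$ and assume that
\[
\max_b|f_m(b)-f_{m'}(b)|\ge\tau>0\qquad\text{for }m\ne m'.
\]
For $0<\epsilon<1$, set
\[
J:=\left\lceil\frac2\epsilon\log(H+2)\right\rceil,\qquad r:=\left\lceil\frac{36J^2}{\tau^2}\log\frac{2^{H+6}}\epsilon\right\rceil.
\]
Then, for some distribution of $m$, the ensemble $\{\omega_m^{\otimes r}\}$ has Holevo information at least $(1-\epsilon)\log M$.
\end{lemma}

\begin{IEEEproof}
Let $W$ denote the system of $r$ copies. We show by induction on $|\mathcal S|$ that every nonempty $\mathcal S\subseteq[M]$ supports a distribution with $I(m;W)\ge(1-\epsilon)\log|\mathcal S|$. The case $|\mathcal S|=1$ is trivial, so let $|\mathcal S|\ge2$.

\emph{Choice of the test.} Let $c(b)$ be a median of $f_m(b)$ over $m\in\mathcal S$. At most one $m\in\mathcal S$ has $\max_b|f_m(b)-c(b)|\le\tau/3$. At least half of $\mathcal S$ thus deviates by more than $\tau/3$, for some $b$ and in one of two directions. Fix the most frequent pair of test and direction. Replacing $T_b$ by $\eins-T_b$ if necessary, we may assume that the deviation is upward.

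\emph{Choice of the threshold.} Put $w:=\tau/(3J)$, and let $q_j$ be the fraction of $\mathcal S$ with $f_m(b)>c(b)+jw$. Then
\[
\tfrac12\ge q_0\ge q_1\ge\dots\ge q_J\ge2^{-H-2}.
\]
Some $j<J$ satisfies $q_j\le q_{j+1}^{1-\epsilon/2}$. Otherwise we would have
\[
\log2\le\log\frac1{q_0}<e^{-J\epsilon/2}(H+2)\log2\le\log2.
\]
For this $j$, define the disjoint nonempty sets
\begin{align*}
\mathcal S_0&:=\{m\in\mathcal S:f_m(b)\le c(b)+jw\},\\
\mathcal S_1&:=\{m\in\mathcal S:f_m(b)>c(b)+(j+1)w\}.
\end{align*}
Using $1-2^{-\epsilon/2}\ge\epsilon/4$, we find
\begin{align*}
\Gamma:=\frac{|\mathcal S_0|^{1-\epsilon}+|\mathcal S_1|^{1-\epsilon}}{|\mathcal S|^{1-\epsilon}}
&\ge1-q_j+q_{j+1}^{1-\epsilon}\\
&\ge1+q_{j+1}^{1-\epsilon}\bigl(1-q_{j+1}^{\epsilon/2}\bigr)\\
&\ge1+2^{-H-4}\epsilon.
\end{align*}
In particular, $\log\Gamma\ge2^{-H-5}\epsilon$.

\emph{Information gained.} Draw $s\in\{0,1\}$ with probability $\pi_s$ proportional to $|\mathcal S_s|^{1-\epsilon}$. Then draw $m$ from the distribution that the induction hypothesis provides on $\mathcal S_s$. Measure $T_b$ on all $r$ copies and compare the frequency of acceptance with $c(b)+(j+\frac12)w$. By Hoeffding's inequality, this determines $s$ with error probability at most
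\[
\xi:=e^{-rw^2/2}\le(2^{-H-6}\epsilon)^2.
\]
The binary entropy satisfies $h_2(\xi)\le2\sqrt\xi\le\log\Gamma$. The chain rule and Fano's inequality now give
\begin{align*}
I(m;W)&=I(s;W)+I(m;W|s)\\
&\ge h_2(\pi_0)-h_2(\xi)+\sum_s\pi_s\log|\mathcal S_s|^{1-\epsilon}\\
&=(1-\epsilon)\log|\mathcal S|+\log\Gamma-h_2(\xi)\\
&\ge(1-\epsilon)\log|\mathcal S|.
\end{align*}
This completes the induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:pure}]
Write $\sigma_m=\sum_bp_m(b)|b\rangle\langle b|$, and put $T_b:=\langle b|\Pi|b\rangle$ and $\omega_m:=S_N^k(\alpha_m^k)$. For $m\ne m'$,
\[
\sum_bp_m(b)\bigl(f_m(b)-f_{m'}(b)\bigr)\ge1-\lambda_1-\lambda_2\ge\tfrac12.
\]
Lemma~\ref{lem:tree} therefore applies with $\tau=1/2$.

A fixed interferometer maps $\omega_m^{\otimes r}$ to $S_N^k(\sqrt r\alpha_m^k)\otimes S_N^k(0)^{\otimes(r-1)}$. Let $g(x):=(1+x)\log(1+x)-x\log x$. Thermal states maximize entropy at a given energy \cite{Hol}, and $g$ is subadditive. Hence
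\begin{align*}
(1-\epsilon)\log M&\le k\,[g(N+rE)-g(N)]\\
&\le k\,g(rE)\le k+k\log(1+rE).
\end{align*}
Choose $\epsilon=1/\log H$. Then $r=O(H\log^4H)$ and $(1-\epsilon)^{-1}\le1+2/\log H$, which gives the claim.
\end{IEEEproof}

\section{$k\log H$ Scaling}

We now combine the bounds.

\begin{theorem}[Scaling law]\label{thm:law}
Let $N>0$, $e^{-k}\le\delta\le1/16$ and $H\ge4\log_2(k/\delta)$. The largest $M$ for which a $(k,M,H,\delta,\delta)$ code exists satisfies \eqref{eq:law}. The same is true if the memory is required to be classical.
\end{theorem}

\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:ach}. The hypotheses imply $\ell\le\min\{H,k\}$. Theorem~\ref{thm:conv} with $\eta=\delta$ therefore gives
\[
\log M\le\ell+k+k\log\left(1+\frac{3EH}{N\ell}\right)\le k\log\frac H\ell+O(k).
\]
Since $\log(1/(4\delta))\ge\ell/2$, the bound \eqref{eq:packing} gives $\log M\le k\log(k/\ell)+O(k)$.
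\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:cap}]
For achievability, use Theorem~\ref{thm:ach} with $\delta=1/k$. For the converse, note that vanishing errors are eventually below $1/16$. The bound $1$ then follows from \eqref{eq:packing}. The bound $y$ follows from Theorem~\ref{thm:pure} for $C_c$ and from Theorem~\ref{thm:conv} for $C_q$.
\end{IEEEproof}

\begin{remark}
For $N>0$, fixed $\delta\le1/16$ and $H=(\log k)^a$ with $a>1$, the law gives $\log M\sim a\,k\log\log k$. A lower bound of order $\log k$ on $H$ cannot be avoided in Theorem~\ref{thm:law}. Indeed, the states $\sigma_m$ must be $1$-separated in trace norm, in a real space of dimension at most $4^H$. Hence $\log M\le4^H\log3$.
\end{remark}

\section{Comparison to Displacement Receivers}\label{sec:disp}

The receiver of \cite{EN} is also common to all users, apart from one step: it first displaces the field by the user's exact signature. Its tests have the form
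\begin{equation}\label{eq:cov}
\Pi_m=D(\alpha_m^k)\,P\,D(\alpha_m^k)^\dagger,
\end{equation}
where $P$ is a threshold on the total photon number. Lemma~\ref{lem:copy} lets us determine the best performance over all choices of $P$.

\begin{theorem}[Displacement receivers]\label{thm:cov}
Let $N>0$ and $e^{-k}\le\delta\le1/16$. Consider signatures of energy at most $kE$ and tests \eqref{eq:cov} with an arbitrary common $0\le P\le\eins$. The largest number of users with both errors at most $\delta$ satisfies
\begin{equation}
\log M=\frac k2\log\frac k\ell+O(k).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Send $S_N^k(\sqrt2\alpha_{m'}^k)\otimes S_N^k(\sqrt2\alpha_m^k)$ through balanced beam splitters. The difference ports are then in the state $S_N^k(\alpha_{m'}^k-\alpha_m^k)$, and measuring $P$ there reproduces the acceptance probability of \eqref{eq:cov}. We obtain a code with signatures $\sqrt2\alpha_m^k$, energy parameter $2E$, and an optical register in the state $\sigma_m=S_N^k(\sqrt2\alpha_m^k)$.

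In the notation of Section~\ref{sec:conv}, this register can be prepared from one further sample $A_0$. The difference between $A_0$ and the mean of $A_1,\dots,A_r$ has law $\mathcal{CN}(0,N(1+1/r)I_k)$, which bounds the conditional differential entropy of $A_0$. Thus
\begin{align*}
\sum_{t=r}^{2r-1}I(A_{t+1};B|A^t)&\le I(m;B|A^r)\le I(m;A_0|A^r)\\
&\le k\log(1+1/r)\le k/r.
\end{align*}
Take $r=\lfloor\sqrt{3k/\ell}\rfloor+1$. Then some term of the sum is smaller than $\ell/3$. Lemma~\ref{lem:copy} with $\eta=\delta$ implies $M<\delta^{-1}e^k(1+4rE/N)^k$, which is the upper bound.

For the lower bound we use the known distance decoder \cite{SPBD,CDBWrr}. It thresholds the distance between the heterodyne outcome and $\alpha_m^k$, so it has the form \eqref{eq:cov}. After multiplication by $2/(N+1)$, the squared distance is a chi-square variable $Y$ with $n=2k$ degrees of freedom and noncentrality $\Lambda=2\|\alpha_m^k-\alpha_{m'}^k\|^2/(N+1)$. By \cite[Lemma~8.1]{Bir}, each of the events
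\begin{align*}
Y&\ge n+\Lambda+2\sqrt{(n+2\Lambda)\ell}+2\ell,\\
Y&\le n+\Lambda-2\sqrt{(n+2\Lambda)\ell}
\end{align*}
has probability at most $\delta$. Since $\ell\le n$, we have $2\sqrt{(n+2\Lambda)\ell}\le\Lambda/2+6\sqrt{n\ell}$. The threshold $n+4\sqrt{n\ell}$ therefore works whenever $\Lambda\ge20\sqrt{n\ell}$ for all $m\ne m'$. A maximal packing with this separation has
\[
M\ge\left(\frac{kE}{10(N+1)\sqrt{2k\ell}}\right)^k,
\]
which is the lower bound.
\end{IEEEproof}

Comparison with \eqref{eq:law} shows that, up to $O(k)$ in $\log M$, an exact displacement is worth as much as $\sqrt{k\ell}$ bits of memory.

\begin{remark}
Theorem~\ref{thm:cov} conflicts with the error analysis in \cite{EN}, where tests of the form \eqref{eq:cov} are used to reach $k\log k$. The cause is the second tailbound in \cite[Lemma~2]{EN}. At squared distance $O(\log k)$, the photon count has mean $kN+O(\log k)$ and variance $O(k)$. It therefore stays below any threshold $k(N+\delta')$ with fixed $\delta'>0$, with probability tending to one. For $N>0$, no other choice of $P$ repairs this. The law $k\log k-k\log\log k+O(k)$ stated there for polynomially small errors is nevertheless correct, by \eqref{eq:packing} and Theorem~\ref{thm:ach} with $H=k$.
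\end{remark}

\section{Discussion}

The common device in Theorem~\ref{thm:ach} never consults the codebook. It holds at most $(k/\delta)^2$ seeds and evaluates $O(\log k)$ linear forms of the heterodyne outcome. For linear tests, a doubly logarithmic dependence on the number $2^H$ of available tests is suggested by classical volume estimates for intersections of slabs \cite{CP}. Our converses show that, in the cases they cover, general measurements do no better to first order.

The proof of Theorem~\ref{thm:conv} uses the register only through $I(m;B)$. It thus also applies when a user holds a reference pulse on $k$ modes. Such a pulse with at most $k^y$ photons on average, $y<1$, has $I(m;B)\le k\,g(k^{y-1})=O(k^y\log k)$. For $N>0$ it limits the capacity to $y$, even if it is squeezed or entangled across its modes.

Several questions remain. We have not determined $C_q(y)$ for $y<1$ at $N=0$. Lemma~\ref{lem:tree} has no general analogue for quantum registers, since quantum fingerprinting \cite{BCWW} would violate it. The constant in the $O(k)$ term is also open. Finally, our signatures and seeds come from existence arguments, and an efficient construction would be of practical interest.

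\section{Conclusion}

We determined how the number of identifiable users depends on what each user can store. Under fixed thermal noise $N>0$, and in the range of Theorem~\ref{thm:law}, the optimal rate is $\log(\min\{H,k\}/\log(1/\delta))$ nats per mode, up to an additive constant. Classical sign sketches attain this rate, and quantum registers improve it by at most a constant. For classical memory, the capacity $\min\{y,1\}$ holds on the noiseless channel as well.

\section{Tailbounds}\label{sec:tail}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:tail}]
\emph{(a) Channel noise.} The variable $Y=n\|U\|^2/v$ is chi-square with $n$ degrees of freedom, so $\mathbb E\,e^{3Y/8}=4^{n/2}$. Markov's inequality gives
\[
\mathbb P(Y>4n)\le(4e^{-3})^k\le e^{-k}.
\]
The second claim is the Gaussian tail bound for the variance $v/(2k)$.

\emph{(b) Sign sketches.} Write $X=az+a'z'$, where $a=\langle z,X\rangle$ and $z'$ is a unit vector orthogonal to $z$. Put $\xi_i:=\langle G_i,z\rangle$ and $\xi_i':=\sgn(\xi_i)\langle G_i,z'\rangle$. These $2h$ variables are independent and standard normal, and
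\[
Z=\sqrt{\frac\pi2}\,\frac1h\sum_{i=1}^h\bigl(a|\xi_i|+a'\xi_i'\bigr).
\]
Hence $\mathbb EZ=a$, and $Z$ is a Lipschitz function of these variables with constant $c=K\sqrt{\pi/(2h)}$. The Gaussian concentration inequality \cite[Thm.~5.6]{BLM} gives $\mathbb P(|Z-a|>t)\le2e^{-t^2/(2c^2)}$, as claimed.

\emph{(c) Averages over seeds.} For $V\in[0,1]$, convexity gives $\mathbb E\,e^V\le1+(e-1)\mathbb EV$. By Markov's inequality, the sum of the $Q$ variables exceeds $Q\delta$ with probability at most
\[
\exp\bigl(-Q\delta+(e-1)Q\delta/4\bigr)\le e^{-Q\delta/2}.
\]
This proves the lemma.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{AD} R. Ahlswede and G. Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, no. 1, pp. 15--29, 1989.

\bibitem{Amb} A. Ambainis, ``Communication complexity in a 3-computer model,'' \emph{Algorithmica}, vol. 16, no. 3, pp. 298--301, 1996.

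\bibitem{AL} J. M. Arrazola and N. L\"utkenhaus, ``Quantum fingerprinting with coherent states and a constant mean number of photons,'' arXiv:1309.5005.

\bibitem{BK} L. Babai and P. G. Kimmel, ``Randomized simultaneous messages: Solution of a problem of Yao in communication complexity,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 1997, pp. 239--246.

\bibitem{Bir} L. Birg\'e, ``An alternative point of view on Lepski's method,'' in \emph{State of the Art in Probability and Statistics}, IMS Lecture Notes Monogr. Ser., vol. 36, 2001, pp. 113--133.

\bibitem{galaxy} H. Boche, C. Deppe, S. Mahmoodi, and G. Omidi, ``Galaxy codes: Advancing achievability for deterministic identification via Gaussian channels,'' in \emph{Proc. IEEE ISIT}, 2025.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BH} F. G. S. L. Brand\~ao and A. W. Harrow, ``Quantum de Finetti theorems under local measurements with applications,'' in \emph{Proc. ACM STOC}, 2013.

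\bibitem{BCWW} H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf, ``Quantum fingerprinting,'' \emph{Phys. Rev. Lett.}, vol. 87, 167902, 2001.

\bibitem{CP} B. Carl and A. Pajor, ``Gelfand numbers of operators with values in a Hilbert space,'' \emph{Invent. Math.}, vol. 94, pp. 479--504, 1988.

\bibitem{Cha} M. Charikar, ``Similarity estimation techniques from rounding algorithms,'' in \emph{Proc. ACM STOC}, 2002.

\bibitem{CDBWdim} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Deterministic identification over channels with finite output: A dimensional perspective on superlinear rates,'' arXiv:2402.09117.

\bibitem{CDBWq} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Quantum hypothesis testing lemma for deterministic identification over quantum channels,'' arXiv:2504.20991.

\bibitem{CDBWrr} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Rate-reliability tradeoff for deterministic identification over Gaussian channels,'' arXiv:2602.12182.

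\bibitem{CDBWopt} P. Colomer, C. Deppe, H. Boche, and A. Winter, ``Optimal codes for deterministic identification over Gaussian channels: Closing the capacity gap,'' arXiv:2604.11782.

\bibitem{EN} G. Elmas and J. N\"otzel, ``Deterministic multi-user identification over bosonic channels,'' arXiv:2604.22804.

\bibitem{GRW} D. Gavinsky, O. Regev, and R. de Wolf, ``Simultaneous communication protocols with quantum and classical messages,'' arXiv:0807.2758.

\bibitem{Hol} A. S. Holevo, \emph{Quantum Systems, Channels, Information}. De Gruyter, 2012.

\bibitem{KNR} I. Kremer, N. Nisan, and D. Ron, ``On randomized one-round communication complexity,'' \emph{Comput. Complexity}, vol. 8, pp. 21--49, 1999.

\bibitem{LJB} M. Lipka, M. Jarzyna, and K. Banaszek, ``Quantum fingerprinting over AWGN channels with power-limited optical signals,'' arXiv:1912.07387.

\bibitem{MN} M. Mendel and A. Naor, ``Ramsey partitions and proximity data structures,'' \emph{J. Eur. Math. Soc.}, vol. 9, pp. 253--275, 2007.

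\bibitem{MV} S. Mendelson and R. Vershynin, ``Entropy and the combinatorial dimension,'' \emph{Invent. Math.}, vol. 152, pp. 37--55, 2003.

\bibitem{Nay} A. Nayak, ``Optimal lower bounds for quantum automata and random access codes,'' in \emph{Proc. IEEE FOCS}, 1999.

\bibitem{New} I. Newman, ``Private vs. common random bits in communication complexity,'' \emph{Inf. Process. Lett.}, vol. 39, no. 2, pp. 67--71, 1991.

\bibitem{SPBD} M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, ``Deterministic identification over channels with power constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 1, pp. 1--24, 2022.

\end{thebibliography}

\end{document}
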